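# The Price of Aggregating Arbitrary Statistics under Exchangeability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to universal constants, how much signal is needed to aggregate $K$ test statistics when only their means and variances are controlled. The statistics may be nonlinear, randomized, heavy-tailed and arbitrarily dependent. Their variances are measured on datasets that mix real observations with null controls. We construct a finite-sample valid test that rejects once any statistic is shifted by order $\sqrt{\log(K/\alpha)}$ standard deviations, and sooner when the statistics are redundant. Methods that calibrate a permutation array can require a power of $K/\alpha$. Our guarantee is a majorizing-measure integral, and we prove a matching converse for every dependence structure: up to a constant, the detection thresholds of any valid test are attained, for all $K$ statistics at once, by our test with suitable weights. In particular, the minimax price of aggregation is that of a Gaussian maximum. The main tool is a linearization theorem, which turns any statistic into a sum of conditionally independent scores with the same mean shift and comparable variance.

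## 1 Introduction

A testing problem rarely comes with one obvious statistic. The analyst usually has many, indexed by bandwidths, models or random splits, and wants to reject when any of them responds to the alternative. Exchangeability makes it easy to do this with exact level. It is much harder to say how much power the search must cost.

Schrab, Shah, Gretton and Kim [20] study single-batch (SB) and two-batch (TB) aggregation, which calibrate an array of statistics computed on transformed datasets. They prove that SB calibration dominates every deterministic calibration valid under arbitrary dependence. They leave open a general optimality theory: when the calibration cost is unavoidable, and which minimax, adaptive and lower bounds hold.

For jointly Gaussian statistics there is a familiar benchmark. The maximum test pays the expected maximum of the noise, which is at most of order $\sqrt{\log K}$ standard deviations. For arbitrary statistics, Chebyshev's inequality gives only $\sqrt K$, and no calibration of the array can improve this. We show that the Gaussian benchmark is nevertheless the right answer. To reach it, we evaluate the same statistics on *hybrid* datasets, in which only some observations are replaced by null controls.

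### 1.1 Contributions

- We prove that every statistic can be linearized (Theorem 2). With three times the data, we obtain scores whose signs can be flipped independently under the null. Their sum has the original mean shift and at most ten times the original standard deviation.

- We introduce hybrid-batch (HB) aggregation, which is valid in finite samples (Theorem 1). Its power obeys a Gaussian chaining bound under second moments alone, and adapts to the unknown dependence (Theorem 3). Array-based methods can be exponentially worse (Proposition 1).

- We characterize all achievable detection thresholds. For every bound on the dependence, the HB tests form a complete class up to a universal constant (Theorem 4). This gives the minimax price of aggregation (Corollary 1). We also show that the best weights cannot be learned from the data (Proposition 2).

### 1.2 Related work

**Permutation aggregation.** SB aggregation extends the Westfall–Young method [23], whose asymptotic optimality is known under block and sparsity conditions [17]. The closest power guarantee for an arbitrary statistic is the two moments method of Kim, Balakrishnan and Wasserman [12, Lemma 3.1]. It requires a shift of order $(\alpha\beta)^{-1/2}$ standard deviations, where $\beta$ is the type II error. Logarithmic dependence on $\alpha$ has been obtained for particular statistics through concentration inequalities [4, 12, 19].

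**Sub-Gaussian inference from two moments.** Means can be estimated at Gaussian rates under finite variance [16], and Bartl and Mendelson [3] combine such estimators with generic chaining. Joly and Lugosi [11] treat U-statistics of fixed order. Our statistics have no prescribed form or stability property.

**Tools.** Our scores are Shapley values [21] of blocks of observations, as in data valuation [8]. They play the role of the learned linear statistic in a cross U-statistic [13]. Permuting whole blocks appears in [5], and self-normalized sign-flip bounds go back to [6]. The upper bound uses the chaining idea of Garsia, Rodemich and Rumsey [7]. The converse adapts Mendel and Naor's route [18] to the majorizing measure theorem [22], together with a second-moment bound on a tree in the spirit of [2]. For the role of the Gaussian maximum in specific Gaussian models, see [1].

### 1.3 Organization

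Section 2 gives the setup and the limits of array-based methods. Section 3 develops HB aggregation, and Section 4 proves its optimality. Section 5 treats kernel tests, and Section 6 concludes. Proofs are in the supplementary material.

### 1.4 Notation

Write $[K]=\{1,\dots,K\}$ and $[K]_0=[K]\cup\{0\}$. The symbols $\lesssim$ and $\asymp$ hide universal constants unless stated otherwise. The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ is the $L^2$ norm of a random variable or function.

## 2 Setup and existing aggregation methods

### 2.1 Real observations and controls

We observe $3n$ i.i.d. *units* $(Z_i,\tilde Z_i)$ with law $P$. We call $Z_i$ the real observation and $\tilde Z_i$ its control. The two may be dependent. The null hypothesis is
$$H_0:\quad (Z,\tilde Z)\overset{d}{=}(\tilde Z,Z).$$
The usual invariance problems take this form, at the cost of a constant factor in sample size.

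- **Two samples.** Take $X,X'$ from the first sample and $Y$ from the second. Set $Z=(X,Y)$ and $\tilde Z=(X,X')$.
- **Independence.** From two observations $(X,Y)$ and $(X',Y')$, set $Z=(X,Y)$ and $\tilde Z=(X,Y')$.
- **Invariance under a finite group.** Set $\tilde Z=g(Z)$ with $g$ uniform on the group.

### 2.2 Signal and dependence

Let $T^1,\dots,T^K$ be real statistics of $n$ observations, and put $T^0=0$. They may use a fresh random seed at each evaluation. We assume that their joint law does not depend on the order of the inputs, which can always be arranged by shuffling the inputs.

The hybrid datasets are $H_j=(Z_1,\dots,Z_j,\tilde Z_{j+1},\dots,\tilde Z_n)$ for $0\le j\le n$. For a statistic $T$, define
$$\Delta(T)=\mathbb E\,T(H_n)-\mathbb E\,T(H_0),\qquad \sigma(T)^2=\max_{0\le j\le n}\operatorname{Var}T(H_j).$$
Power statements assume that these quantities are finite. Write $\Delta_k=\Delta(T^k)$ and $\sigma_k=\sigma(T^k)$. Dependence is recorded by the pseudometric
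$$d_P(k,k')=\sigma(T^k-T^{k'}),\qquad k,k'\in[K]_0.$$
Thus $d_P(k,0)=\sigma_k$, and redundant statistics are close to each other.

The intermediate hybrids cannot be dropped. Let $Z\sim N(z/\sqrt n,1)$ and $\tilde Z\sim N(0,1)$ be independent, and let $T=\mathbf 1\{n^{-1/2}\sum_i Z_i>z/2\}$. For large $z$, the shift of $T$ is near one, and its variance at $H_0$ and $H_n$ is at most $e^{-z^2/8}$. Yet by Cauchy–Schwarz no test of level $e^{-3z^2}/5$ has power $1/2$.

### 2.3 Limits of array-based aggregation

A *permutation array* on $n$ units has $K$ columns and $B+1$ rows. Row $0$ holds the statistics of the real data. Each other row holds the statistics of a dataset in which every unit contributes its real observation or its control by a fair coin toss.

Call a test *array-based* if it depends on the data only through $N$ such arrays, built from disjoint sets of units. With $N=1$ this covers the SB, TB and sequential procedures of [20], with any standardization and any learned merging function.

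**Proposition 1.** *Let $\alpha\le1/16$, $NB\le 2^{n-3}$ and $\pi=(4\alpha/K)^{1/N}$. There are statistics for which every level-$\alpha$ array-based test has power at most $1/2$ at some law with $\max_k\Delta_k=1-\pi$ and $\max_k\sigma_k\le\sqrt\pi$.*

One array can therefore require a shift of order $\sqrt{K/\alpha}$ standard deviations. Three arrays, which use all $3n$ units, can still require order $(K/\alpha)^{1/6}$.

## 3 Hybrid-batch aggregation

### 3.1 Procedure

Fix a divisor $L\ge2$ of $n$. Split the units into $3L$ blocks of size $n/L$, indexed by a slot $\ell\in[L]$ and a batch in $\{0,1,2\}$. Batch $0$ is used for testing, and batches $1$ and $2$ for reference.

For $I\subseteq[L]$ and $b\in\{0,1,2\}^L$, let $\mathbf X(I,b)$ be the dataset of size $n$ that fills each slot $i$ from block $(i,b_i)$. It takes the real observations if $i\in I$ and the controls otherwise.

**Algorithm 1: Hybrid-Batch Aggregation (HB).**

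*Require:* the units; statistics $T^1,\dots,T^K$; a probability vector $w$ on $[K]$; a level $\alpha$.

1. **Hybrid comparisons.** Independently for each $\ell\in[L]$ and $0\le j<L$, draw a uniform $j$-subset $I$ of $[L]\setminus\{\ell\}$. Set $b_\ell=0$ and draw the other $b_i$ independently and uniformly from $\{1,2\}$. For every $k$, compute
$$Y^k_{\ell j}=T^k(\mathbf X(I\cup\{\ell\},b))-T^k(\mathbf X(I,b)).$$
2. **Scores.** Set $S^k_\ell=L^{-1}\sum_jY^k_{\ell j}$, $S^k=(S^k_\ell)_{\ell\in[L]}$ and $S^0=0$.
3. **Standardization.** For $\epsilon\in\{-1,1\}^L$ and $k,k'\in[K]_0$, set
$$R_{kk'}(\epsilon)=\frac{\langle\epsilon,S^k-S^{k'}\rangle}{|S^k-S^{k'}|},\qquad\text{with }0/0=0.$$
4. **Aggregation.** With $v_0=1/3$ and $v_k=(w_k+1/K)/3$, set
$$F(\epsilon)=\sum_{k,k'\in[K]_0}v_kv_{k'}\exp\{R_{kk'}(\epsilon)^2/4\}.$$
5. **Calibration.** Set $p_{\rm HB}=2^{-L}\#\{\epsilon:F(\epsilon)\ge F(\mathbf 1)\}$.
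6. **Decision rule.** Reject if $p_{\rm HB}\le\alpha$.

The statistics are evaluated on $2L^2$ datasets. Step 5 is SB calibration over $2^L$ rows, and these rows require no further evaluations.

### 3.2 Finite-sample validity

**Theorem 1.** *Under $H_0$, $\mathbb P(p_{\rm HB}\le\alpha)\le\alpha$ for all statistics, weights and $\alpha\in(0,1)$. Moreover, $p_{\rm HB}\le\sqrt2/F(\mathbf 1)$ always holds.*

All the power guarantees below also hold for the closed-form p-value $\sqrt2/F(\mathbf 1)$, so the enumeration in Step 5 is optional.

### 3.3 Linearization of an arbitrary statistic

The next theorem shows that passing to scores loses only a constant factor in signal-to-noise ratio.

**Theorem 2.** *Let $S_1,\dots,S_L$ be the scores of any statistic $T$. Under every law $P$,*
$$\mathbb ES_\ell=\frac{\Delta(T)}L,\qquad \operatorname{Var}\Big(\sum_\ell S_\ell\Big)\le100\,\sigma(T)^2,\qquad \sum_\ell\operatorname{Var}S_\ell\le100\,\sigma(T)^2.$$

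The means telescope along the hybrid path. The variance bounds have two sources. Among $j$ real blocks, a single block accounts for at most about a $1/j$ share of the variance, and $\sum_{j\le L}j^{-1/2}\le2\sqrt L$. In addition, averaging over two reference blocks per slot reduces the variance of an interaction among $a$ slots by the factor $2^{-a}$. This second effect is why no stability assumption is needed.

### 3.4 Power and adaptivity to dependence

For a pseudometric $d$ on $[K]_0$, let $\mathcal B_d(k,r)=\{k'\in[K]:d(k,k')\le r\}$. Define the *price* of statistic $k$ by
$$\Gamma_w(k;d)=\int_0^{d(k,0)}\sqrt{\log\frac{2}{\alpha\,w(\mathcal B_d(k,r))}}\;dr .$$
The price is nondecreasing in $d$.

**Theorem 3.** *Let $\alpha,\beta\in(0,1)$ and $L\ge25\log(162K^2/\alpha)$. If*
$$|\Delta_k|>\frac{1700}{\sqrt\beta}\,\Gamma_w(k;d_P)\quad\text{for some }k\in[K],$$
*then $\mathbb P(p_{\rm HB}\le\alpha)\ge1-\beta$.*

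The algorithm uses neither $d_P$ nor $\beta$. With uniform weights, the price always satisfies
$$\Gamma_w(k;d_P)\le\sigma_k\sqrt{\log(2K/\alpha)},\tag{1}$$
an exponential improvement over Proposition 1. If all the statistics coincide, the price falls to $\sigma_k\sqrt{\log(2/\alpha)}$. Between these cases, $1/w(\mathcal B_{d_P}(k,r))$ acts as the effective number of statistics at resolution $r$.

## 4 Optimality

### 4.1 A complete class theorem

Fix a metric $d$ on $[K]_0$ and thresholds $\rho\in(0,\infty)^K$. Consider the alternatives
$$\mathcal P_1(d,\rho)=\{P:\ d_P\le d,\ \text{ and }\Delta_k\ge\rho_k\text{ for some }k\}.$$
By Theorem 3, this class is detectable for every family of statistics once $\rho_k\gtrsim\Gamma_w(k;d)$ for all $k$ and some $w$. The converse holds for every metric, even for coordinate sums, and even for tests with unrestricted access to the data.

**Theorem 4.** *There is a universal $c>0$ with the following property. Let $\alpha\le1/10$, let the observations lie in $\mathbb R^K$, and let $T^k$ be $n^{-1/2}$ times the sum of their $k$-th coordinates. Let $d$ be any metric on $[K]_0$. Suppose that some level-$\alpha$ test based on the $3n$ units has power at least $1/2$ on $\mathcal P_1(d,\rho)$. Then there is a probability vector $w$ such that*
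$$\rho_k\ge c\,\Gamma_w(k;d)\qquad\text{for all }k\in[K].$$

A test may favor some statistics at the expense of others. Theorems 3 and 4 show that, up to a constant, every such tradeoff is realized by a choice of weights in Algorithm 1.

### 4.2 The minimax price

Let $\rho^\star(d)$ be the infimum of those $t>0$ such that, for every family of $K$ statistics, some level-$\alpha$ test has power at least $1/2$ on $\mathcal P_1(d,t\mathbf 1)$.

**Corollary 1.** *Let $\alpha\le1/10$ and $n\ge25\log(162K^2/\alpha)$. For every metric $d$,*
$$\rho^\star(d)\asymp\inf_w\max_{k}\Gamma_w(k;d).$$
*If $d(k,k')=\|G_k-G_{k'}\|$ for a centered Gaussian vector $G$ with $G_0=0$, then*
$$\rho^\star(d)\asymp\mathbb E\max_k|G_k|+\max_k\|G_k\|\sqrt{\log(1/\alpha)}.$$

The last expression is the order of the level-$\alpha$ critical value of $\max_k|G_k|$. The cost of maximum calibration for Gaussian statistics is thus sufficient for arbitrary statistics, and it is unavoidable in the minimax sense.

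### 4.3 Limits of adaptation

HB aggregation adapts to $d_P$ for fixed weights. One might hope to attain the price of the best weights for the unknown $d_P$ as well. No test can do so.

**Proposition 2.** *Fix $\alpha\in(0,1)$, and let $K\to\infty$ with $n\ge\log K$. There are statistics and laws $P_1,\dots,P_K$ such that, under each $P_m$,*
$$\Delta_m\asymp\sqrt{\log K},\qquad \inf_w\max_k\Gamma_w(k;d_{P_m})\lesssim(\log K)^{1/4},$$
*while every level-$\alpha$ test has power at most $\alpha+o(1)$ at some $P_m$.*

## 5 Application to adaptive kernel testing

We illustrate the results on the two-sample and independence problems of Section 2.1. Let $\psi$ be $f_X-f_Y$ in the first problem and $f_{XY}-f_X\otimes f_Y$ in the second, viewed as a function on $\mathbb R^q$. Assume that the two densities in this difference are bounded by $M$, and that $\int|\omega|^{2s}|\hat\psi(\omega)|^2d\omega\le(2\pi)^qR^2$.

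Let $T^k$ be the unbiased maximum mean discrepancy (MMD) or Hilbert–Schmidt independence criterion (HSIC) statistic. Use the Gaussian kernel with bandwidth $2^{-k}$, for $k\le K=\lceil2\log_2n\rceil$.

**Corollary 2.** *Fix $\alpha,\beta\in(0,1)$. Run HB aggregation with uniform weights and $L$ as in Theorem 3. For every $s>0$ and all large $n$, it has power at least $1-\beta$ whenever*
$$\|\psi\|\ge C\Big(\frac{\sqrt{\log\log n}}{n}\Big)^{2s/(4s+q)},$$
*where $C$ depends only on $\alpha,\beta,s,q,M,R$.*

The bounds in [20] have $\log\log n$ in place of its square root, and they require $4s\ge q$ for independence. The square root is the classical cost of adaptation in goodness-of-fit testing [10]. Here it follows from a variance calculation alone.

## 6 Discussion

Two moments along the hybrid path determine the minimax cost of aggregation. The polynomial loss in Proposition 1 comes from the choice of transformed datasets, so no improvement in standardization or merging can remove it.

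The results have three limitations. First, the constants are large, and we make no claim that HB outperforms SB on light-tailed statistics at practical sample sizes. Second, the dependence on $\beta$ is polynomial, so optimality is established at fixed power. Third, the converse is minimax over all laws with $d_P\le d$, and a particular known model can be easier [1]. Finding the sharp constant, and the smallest possible overhead in sample size, remains open.

# Supplementary material

## A Auxiliary tools

We use three published results. All balls are closed.

**Lemma S.1** (Ultrametric skeletons; [18] with $\varepsilon=1/2$). *There are universal constants $D,C_0\ge1$ with the following property. For every probability measure $\mu$ on a finite metric space $(X,d)$, there are a set $E\subseteq X$, an ultrametric $u$ on $E$ with $d\le u\le Dd$, and a probability measure $\nu$ supported on $E$, such that*
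$$\nu(\mathcal B(x,r))\le\mu(\mathcal B(x,C_0r))^{1/2}\qquad\text{for all }x\in X,\ r>0.$$

**Lemma S.2** ([14]). *Let $\mathcal C_1,\dots,\mathcal C_K$ be closed sets of probability vectors on $[K]$. If every probability vector $\mu$ lies in $\mathcal C_k$ for some $k$ with $\mu_k>0$, then $\bigcap_k\mathcal C_k\neq\emptyset$.*

**Lemma S.3** (Fernique–Talagrand; [22]). *For a centered Gaussian process on a finite set, with balls taken in the metric $\|G_x-G_y\|$,*
$$\mathbb E\max_xG_x\asymp\inf_\mu\max_x\int_0^\infty\sqrt{\log(1/\mu(\mathcal B(x,r)))}\,dr,$$
*where the infimum is over probability measures.*

## B Proofs of the results in the main text

### B.1 Proof of Proposition 1

Let the observations lie in $[K]_0$. Set $T^k=\max\{\eta_k,\mathbf 1(\text{all inputs equal }k)\}$, where the seeds $\eta_k$ are independent Bernoulli$(\pi)$ variables. Under the null law $P_0$, let $Z=\tilde Z=0$. Under $P_m$, let $Z=m$ and $\tilde Z=0$. Then $\Delta_m=1-\pi$, the other shifts vanish, and $\sigma_k^2\le\pi$ for every $k$.

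Let $E_m$ be the event that column $m$ equals one in row $0$ of all $N$ arrays. Except with probability $NB2^{-n}\le1/8$, no resampled dataset is entirely real. Given this, the arrays under $P_m$ have their $P_0$-law conditioned on $E_m$.

Under $P_0$, the count $V=\sum_m\mathbf 1(E_m)$ is Binomial$(K,4\alpha/K)$. A test $\Psi\in[0,1]$ satisfies $\Psi V\le\Psi+V(V-1)/2$. If $\Psi$ has level $\alpha$, then
$$\frac1K\sum_m\mathbb E_0[\Psi\mid E_m]=\frac{\mathbb E_0[\Psi V]}{4\alpha}\le\frac{\alpha+8\alpha^2}{4\alpha}\le\frac38 .$$
The average power is therefore at most $1/2$. ∎

### B.2 Proof of Theorem 1

Condition on the reference blocks and on all draws $(I,b)$. The vector $(S^k_\ell)_{k\in[K]}$ then depends only on block $(\ell,0)$ and on its own seeds, so these vectors are independent across $\ell$.

Exchange the real observations and controls in block $(\ell,0)$, and exchange the two seeds within each of its comparisons. This negates the $\ell$-th vector, and under $H_0$ it preserves the law. Hence the score array is invariant in law under $\{-1,1\}^L$. Since $p_{\rm HB}$ is the randomization p-value for this group, it is valid [15, Section 17.2].

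For uniform $\epsilon$ and fixed scores, each $R=R_{kk'}(\epsilon)$ satisfies $\mathbb Ee^{\lambda R}\le e^{\lambda^2/2}$. Averaging over $\lambda\sim N(0,1/2)$ gives $\mathbb Ee^{R^2/4}\le\sqrt2$. Thus $F$ has average at most $\sqrt2$, and Markov's inequality gives the second claim. ∎

### B.3 Proof of Theorem 2

Write $\sigma=\sigma(T)$, $\Delta=\Delta(T)$ and $m_j=\mathbb E\,T(H_{jn/L})$ for $0\le j\le L$.

**Step 1: Means and Monte Carlo error.** For fixed $(I,b)$, the variable $T(\mathbf X(I,b))$ has mean $m_{|I|}$ and variance at most $\sigma^2$. Hence $\mathbb EY_{\ell j}=m_{j+1}-m_j$ and $\operatorname{Var}Y_{\ell j}\le4\sigma^2$. Summing over $j$ gives $\mathbb ES_\ell=\Delta/L$.

Let $\bar S_\ell=\mathbb E[S_\ell\mid\text{data}]$. Given the data, the $Y_{\ell j}$ are independent, so
$$\Big\|\sum_\ell(S_\ell-\bar S_\ell)\Big\|^2=\sum_\ell\|S_\ell-\bar S_\ell\|^2\le4\sigma^2 .$$
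By the law of total variance, it suffices to prove both variance bounds for $\bar S$ with constant $81$.

**Step 2: Orthogonal decomposition.** Let $f_I(b)=\mathbb E[T(\mathbf X(I,b))\mid\text{data}]-m_{|I|}$. This is a fixed function of the $L$ independent blocks $(i,b_i)$. Its Hoeffding decomposition [9] is
$$f_I(b)=\sum_{\emptyset\ne A\subseteq[L]}f_{I,A}(b).$$
The term $f_{I,A}(b)$ depends only on the blocks $(i,b_i)$ with $i\in A$, and it has mean zero in each of them. The numbers $\tau_{I,A}=\|f_{I,A}(b)\|^2$ do not depend on $b$, and $\sum_A\tau_{I,A}\le\sigma^2$.

Two terms $f_{I,A}(b)$ and $f_{I',A'}(b')$ are orthogonal unless $A=A'$ and $b=b'$ on $A$. Indeed, otherwise some block occurs in only one of them.

Let $g_{I,A}$ be the average of $f_{I,A}(b)$ over $b\in\{1,2\}^L$. Let $g_{I,A}+e^\ell_{I,A}$ be its average over those $b$ with $b_\ell=0$ and all other entries in $\{1,2\}$. Orthogonality gives
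$$\|g_{I,A}\|^2=2^{-|A|}\tau_{I,A},\qquad\|e^\ell_{I,A}\|^2=3\cdot2^{-|A|}\tau_{I,A}\,\mathbf 1(\ell\in A).\tag{2}$$
Put $g_I=\sum_Ag_{I,A}$ and $e^\ell_I=\sum_Ae^\ell_{I,A}$. Then $\|g_I\|^2\le\sigma^2/2$.

**Step 3: Telescoping.** Let $\mathrm{Av}_j$ denote the average over all $j$-subsets $J$ of $[L]$. The average over the $j$-subsets that contain $\ell$ is $(L/j)\mathrm{Av}_j[\mathbf 1(\ell\in J)\,\cdot\,]$. For $j\in[L]$, define
$$x_{\ell j}=\frac Lj\mathrm{Av}_j\Big[\Big(\mathbf 1(\ell\in J)-\frac jL\Big)g_J\Big],\qquad y_{\ell j}=\frac Lj\mathrm{Av}_j\big[\mathbf 1(\ell\in J)\,e^\ell_J\big].$$
Define $x'_{\ell j}$ and $y'_{\ell j}$ by the same formulas with $g_{J^c}$ and $e^\ell_{J^c}$ in place of $g_J$ and $e^\ell_J$.

In each comparison, substitute $J=I\cup\{\ell\}$ in the first evaluation and $J=I^c$ in the second. Since $\sum_{j=1}^L\mathrm{Av}_j[g_J-g_{J^c}]=g_{[L]}-g_\emptyset$, we obtain
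$$\bar S_\ell-\frac\Delta L=\frac{g_{[L]}-g_\emptyset}L+\frac1L\sum_{j=1}^L(x_{\ell j}+y_{\ell j}-x'_{\ell j}-y'_{\ell j}).\tag{3}$$

**Step 4: Bounds at one level.** Clearly $\sum_\ell x_{\ell j}=0$. For a unit vector $a\in\mathbb R^L$ and a uniform $j$-subset $J$, the variance of $\sum_{\ell\in J}a_\ell$ is at most $j/L$. Cauchy–Schwarz therefore gives $(\sum_\ell a_\ell x_{\ell j})^2\le(L/j)\mathrm{Av}_j[g_J^2]$. Maximizing over $a$ and taking expectations yields
$$\sum_\ell\|x_{\ell j}\|^2\le\frac12\cdot\frac Lj\sigma^2 .$$

Next write $y_{\ell j}=\sum_{A\ni\ell}y_{\ell jA}$, following the decomposition of $e^\ell_J$. Terms with different sets $A$ are orthogonal, even when the slots $\ell$ differ. By Jensen's inequality and (2),
$$\|y_{\ell jA}\|^2\le3\cdot2^{-|A|}\frac Lj\,\mathrm{Av}_j[\tau_{J,A}].$$
Each set $A$ occurs for $|A|$ values of $\ell$. Since $|A|2^{-|A|}\le1/2$ and $|A|^22^{-|A|}\le9/8$, it follows that
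$$\sum_\ell\|y_{\ell j}\|^2\le\frac32\cdot\frac Lj\sigma^2,\qquad\Big\|\sum_\ell y_{\ell j}\Big\|^2=\sum_A\Big\|\sum_{\ell\in A}y_{\ell jA}\Big\|^2\le\frac{27}8\cdot\frac Lj\sigma^2 .$$
The same arguments apply to $x'$ and $y'$.

**Step 5: Summation.** Apply Minkowski's inequality to (3), using $L^{-1}\sum_j\sqrt{L/j}\le2$ and $L\ge2$. This gives
$$\operatorname{Var}\Big(\sum_\ell\bar S_\ell\Big)^{1/2}\le\big(\sqrt2+4\sqrt{27/8}\big)\sigma\le9\sigma,$$
$$\Big(\sum_\ell\operatorname{Var}\bar S_\ell\Big)^{1/2}\le\big(\sqrt{2/L}+4\sqrt{1/2}+4\sqrt{3/2}\big)\sigma\le9\sigma .\qquad∎$$

### B.4 Proof of Theorem 3

Write $d=d_P$ and $\kappa=100/\sqrt\beta$.

**Step 1: One pair.** Suppose that $1\le t\le L/25$ and
$$\Delta:=\Delta_{k'}-\Delta_{k''}>\kappa\sqrt t\,d(k',k'').\tag{4}$$
Scores are linear in the statistic, so Theorem 2 applies to $S=S^{k'}-S^{k''}$. Put $\delta=20\,d(k',k'')/\sqrt\beta$, so that $\delta\le\Delta/(5\sqrt t)$. By Markov's inequality, with probability at least $1-\beta/2$,
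$$\Big|\sum_\ell S_\ell-\Delta\Big|\le\delta\qquad\text{and}\qquad|S-(\Delta/L)\mathbf 1|\le\delta .$$
On this event $\sum_\ell S_\ell\ge4\Delta/5$ and $|S|\le\Delta/\sqrt L+\delta\le2\Delta/(5\sqrt t)$. Hence $R_{k'k''}(\mathbf 1)^2\ge4t$.

**Step 2: Many pairs.** Call a pair of sets $U,V\subseteq[K]_0$ *separated* if there is a $t$ with
$$\log\frac3{\alpha\,v(U)v(V)}\le t\le\frac L{25}$$
such that (4) holds for all $k'\in U$ and $k''\in V$.

Suppose that such sets exist. Apply Markov's inequality to the $v\otimes v$-mass of the pairs in $U\times V$ for which the conclusion of Step 1 fails. With probability at least $1-\beta$, this mass is at most $v(U)v(V)/2$. Then
$$F(\mathbf 1)\ge\tfrac12v(U)v(V)e^t\ge\frac3{2\alpha},$$
and the test rejects by Theorem 1.

**Step 3: Chaining.** It remains to show that $|\Delta_k|\le17\kappa\,\Gamma_w(k;d)$ when no separated pair exists. Negating all the statistics leaves the test unchanged, so we may assume $\Delta_k\ge0$.

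For $s\ge0$, let $r_s=2^{-s}\sigma_k$ and $\mathcal B_s=\mathcal B_d(k,r_s)$. Let $M_s$ be a median of $k'\mapsto\Delta_{k'}$ under $v$ conditioned on $\mathcal B_s$. The sets
$$\mathcal B_s^+=\{k'\in\mathcal B_s:\Delta_{k'}\ge M_s\},\qquad\mathcal B_s^-=\{k'\in\mathcal B_s:\Delta_{k'}\le M_s\}$$
each have mass at least $v(\mathcal B_s)/2$. Put $t_s=\log\{18/(\alpha\,v(\mathcal B_s)^2)\}$. Since $v_k\ge1/(3K)$, we have $t_s\le t_*:=\log(162K^2/\alpha)\le L/25$.

We now use three families of pairs, none of which is separated.

- Take $(\mathcal B_0^+,\{0\})$ with $t=t_0$. All distances are at most $2r_0$, so $M_0\le2\kappa r_0\sqrt{t_0}$.
- For $s\ge1$, take $(\mathcal B_s^+,\mathcal B_{s-1}^-)$ with $t=t_s$. All distances are at most $3r_s$, so $M_s-M_{s-1}\le3\kappa r_s\sqrt{t_s}$.
- Take $(\{k\},\mathcal B_s^-)$ with $t=t_*$. Then $\Delta_k-M_s\le\kappa r_s\sqrt{t_*}$, and this bound tends to zero as $s\to\infty$.

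Summing gives $\Delta_k\le3\kappa\sum_{s\ge0}r_s\sqrt{t_s}$. Because $v\ge w/3$ on $[K]$, we have $t_s\le8\log\{2/(\alpha\,w(\mathcal B_s))\}$. Comparing the $s$-th term with the integral over $[r_s/2,r_s]$ yields
$$\Delta_k\le6\sqrt8\,\kappa\,\Gamma_w(k;d)\le17\kappa\,\Gamma_w(k;d).\qquad∎$$

### B.5 Proof of Theorem 4

**Step 1: Reduction.** We shall show that, for every probability vector $\mu$ on $[K]$,
$$\rho_k\ge c\,\Gamma_\mu(k;d)\quad\text{for some }k\text{ with }\mu_k>0.\tag{5}$$
The sets $\mathcal C_k=\{\mu:c\,\Gamma_\mu(k;d)\le\rho_k\}$ are closed by Fatou's lemma. Given (5), Lemma S.2 provides a vector $w$ in all of them, which proves the theorem.

**Step 2: A tree.** Fix $\mu$ and apply Lemma S.1 to its support. We may assume that $\nu$ gives positive mass to every point of $E$.

For $s\in\mathbb Z$, put $r_s=2^{-s}$. The *nodes* of level $s$ are the connected components of $E$ when points at distance less than $4r_s$ are joined. Nodes of different levels are regarded as distinct. These partitions are nested, and distinct nodes of level $s$ are at distance at least $4r_s$. By the ultrametric inequality, each node of level $s$ has diameter at most $4Dr_s$. Writing $A_s(k)$ for the node that contains $k\in E$, and $\Lambda=4DC_0$, we get
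$$\nu(A_s(k))\le\mu(\mathcal B_d(k,\Lambda r_s))^{1/2}.\tag{6}$$

Call a node $A$ of level $s$ *active* if $d(A,0)\ge r_s$. Descendants of active nodes are active. All sufficiently coarse nodes are inactive, and all sufficiently fine nodes are active singletons.

**Step 3: Noise dominated by $d$.** For a node $A$ of level $s$ and any $k\in[K]_0$, let
$$\phi_A(k)=\min\{r_s/2,\ (r_s-d(k,A))_+\}.$$
We claim that
$$\sum_A(\phi_A(k)-\phi_A(k'))^2\le2\,d(k,k')^2.\tag{7}$$
Put $\delta=d(k,k')$. At each level, at most one of the functions $\phi_A$ is nonzero at a given point. The levels with $r_s\le\delta$ therefore contribute at most $\sum_{r_s\le\delta}r_s^2/2\le\delta^2$.

Now let $r_s>\delta$, and suppose that $\phi_A$ is nonzero at $k$ or $k'$. Both points are then at distance less than $2r_s$ from $A$. So $A$ is the only such node of its level, and $d(k,A)=d(k,E)$ and $d(k',A)=d(k',E)$. Consequently $|\phi_A(k)-\phi_A(k')|$ is the length of the intersection of $[r_s/2,r_s]$ with the interval between $d(k,E)$ and $d(k',E)$. These lengths sum to at most $\delta$ over all levels, so their squares sum to at most $\delta^2$. This proves (7).

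Let $\xi=(\xi_A)$ consist of independent standard normal variables indexed by the active nodes, and set
$$X_k(\xi)=2^{-1/2}\sum_{A\text{ active}}\phi_A(k)\,\xi_A .$$
Then $X_0=0$, and (7) gives $\|X_k-X_{k'}\|\le d(k,k')$ on $[K]_0$. Write $X=(X_1,\dots,X_K)$.

**Step 4: The alternatives.** Put $h_A=\log\{1/(\alpha\nu(A))\}$ for active nodes and $h_A=0$ for inactive ones. Along each branch, $h$ is nondecreasing and eventually constant. Define $\theta_A\ge0$ by
$$12\,\theta_A^2=h_A-h_{\mathrm{parent}(A)}.$$
For $k\in E$, let $\theta^k$ have entries $\theta_A\mathbf 1(k\in A)$.

Let $\tilde\xi$ be an independent copy of $\xi$. Under $P_k$, set $Z=X(\xi+\theta^k/\sqrt n)$ and $\tilde Z=X(\tilde\xi)$. Let $P_0$ be the same law without the shift. Then $P_0$ satisfies $H_0$, and $d_{P_k}\le d$.

Let $s_0$ be the first active level on the branch of $k$. Subadditivity of the square root gives $\sqrt{h_{A_s(k)}}\le\sqrt{12}\sum_{s_0\le s'\le s}\theta_{A_{s'}(k)}$. Since the $r_s$ are geometric, under $P_k$ we have
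$$\Delta_k=2^{-3/2}\sum_{s\ge s_0}r_s\theta_{A_s(k)}\gtrsim\sum_{s\ge s_0}r_s\sqrt{h_{A_s(k)}}.$$

Let $\gamma(r)$ be the nonincreasing integrand in $\Gamma_\mu(k;d)$. By (6) and $\alpha\le1/2$, we have $h_{A_s(k)}\ge\gamma(\Lambda r_s)^2/2$ for $s\ge s_0$. The node $A_{s_0-1}(k)$ is inactive, so $d(k,0)\le(4D+1)r_{s_0-1}\le4\Lambda r_{s_0}$. Therefore
$$\Gamma_\mu(k;d)\le2\int_0^{2\Lambda r_{s_0}}\gamma(r)\,dr\le2\Lambda\sum_{s\ge s_0}r_s\gamma(\Lambda r_s).$$
Combining the last two displays gives, for a universal $c>0$,
$$\Delta_k\ge c\,\Gamma_\mu(k;d)\quad\text{under }P_k,\text{ for every }k\in E.\tag{8}$$

**Step 5: The alternatives cannot all be detected.** We may let the test see the underlying Gaussian variables of all $3n$ units. Let $\mathcal L_k$ be their likelihood ratio under $P_k$. Let $A(k,k')$ be the finest node containing both $k$ and $k'$, taken to be an active singleton when $k=k'$. The squares $\theta_A^2$ telescope along the common branch, so
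$$\mathbb E_0[\mathcal L_k\mathcal L_{k'}]=e^{3\langle\theta^k,\theta^{k'}\rangle}=e^{h_{A(k,k')}/4}\le\{\alpha\,\nu(A(k,k'))\}^{-1/4}.$$

Fix $k$ and draw $k'\sim\nu$. The nodes containing $k$ are nested, so $\mathbb P\{\nu(A(k,k'))\le t\}\le t$ for all $t\ge0$. Hence $\mathbb E\,\nu(A(k,k'))^{-1/4}\le\int_0^1t^{-1/4}dt=4/3$.

By Cauchy–Schwarz, every level-$\alpha$ test $\Psi$ satisfies
$$\Big(\sum_k\nu_k\,\mathbb E_{P_k}\Psi\Big)^2\le\alpha\,\mathbb E_0\Big(\sum_k\nu_k\mathcal L_k\Big)^2\le\frac43\alpha^{3/4}<\frac14 .$$
The test thus has power below $1/2$ at some $P_k$ with $k\in E$. This law cannot lie in $\mathcal P_1(d,\rho)$, so $\Delta_k<\rho_k$ under $P_k$. Together with (8), this proves (5). ∎

### B.6 Proof of Corollary 1

The first claim follows from Theorem 4 and from Theorem 3 with $L=n$ and $\beta=1/2$.

For the second, put $\bar\sigma=\max_k\|G_k\|$ and $\Gamma^\star=\inf_w\max_k\Gamma_w(k;d)$. Let $\mathcal M$ be the infimum in Lemma S.3 for the index set $[K]_0$. Since $G_0=0$, we have $\mathcal M\asymp\mathbb E\max_k|G_k|$. Clearly $\Gamma^\star\ge\bar\sigma\sqrt{\log(2/\alpha)}$.

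Given a probability measure on $[K]_0$, move its mass at $0$ to the index $1$. A ball about $k$ of radius less than $d(k,0)$ does not contain $0$, so its mass does not decrease. This gives $\Gamma^\star\le\mathcal M+\bar\sigma\sqrt{\log(2/\alpha)}$.

Conversely, given $w$, consider the measure that puts mass $1/2$ at $0$ and $w_k/2$ at $k$. A ball about $k$ has mass at least $1/2$ once its radius reaches $d(k,0)$, and mass one once its radius reaches $2\bar\sigma$. Hence $\mathcal M\le\Gamma^\star+2\bar\sigma\sqrt{\log2}\le3\Gamma^\star$. ∎

### B.7 Proof of Proposition 2

Let $Z=(\eta,X)$ and $\tilde Z=(\eta,\tilde X)$ take values in $\{0,1\}^K\times\mathbb R^K$. Define
$$T^k=\mathbf 1\{\eta_{ik}=1\text{ for some }i\le n\}\cdot n^{-1/2}\sum_{i\le n}X_{ik}.$$
Put $\varepsilon=(\log K)^{-1/2}$, $a=\log\log K$ and $z^2=(\log K)/6$. Under $P_0$, all coordinates of $\eta$, $X$ and $\tilde X$ are independent, with $\eta_k\sim\text{Bernoulli}(\varepsilon/n)$ and $X_k,\tilde X_k\sim N(0,1)$. Under $P_m$, change the law of $\eta_m$ to Bernoulli$(a/n)$ and the mean of $X_m$ to $z/\sqrt n$.

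Under $P_m$, the indicator in $T^m$ vanishes with probability at most $e^{-a}=1/\log K$. Thus $\Delta_m\asymp z$ and $\sigma_m^2\le1+z^2e^{-a}\le2$. For $k\ne m$ we have $\sigma_k^2\le\varepsilon$. Give half of the weight to $m$ and spread the rest uniformly. For large $K$, every price is then $\lesssim\sqrt{\varepsilon\log K}=(\log K)^{1/4}$.

The likelihood ratios of the $P_m$ involve different coordinates, so they are independent under $P_0$. Each has second moment at most $\exp(3z^2+6a^2/\varepsilon)=K^{1/2+o(1)}$. Their average therefore tends to one in $L^2(P_0)$, and the average power of any level-$\alpha$ test is at most $\alpha+o(1)$. ∎

### B.8 Proof of Corollary 2

Let $g_\lambda$ be the $N(0,\lambda^2I_q)$ density. In the two-sample problem, attach to an observation $(x,y)$ the signed measure $\zeta=\delta_x-\delta_y$. In the independence problem, attach to two observations the signed measure $\zeta=\frac12(\delta_x-\delta_{x'})\otimes(\delta_y-\delta_{y'})$. In both cases the statistic is the U-statistic with kernel
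$$h=\iint g_\lambda(u-u')\,d\zeta(u)\,d\zeta'(u'),$$
where $\zeta$ and $\zeta'$ use disjoint observations.

In any hybrid, $\mathbb E\zeta$ has density $a\psi$, where $a\in[0,1]$ is the fraction of real observations used by $\zeta$. By Plancherel's theorem,
$$\Delta=\langle\psi,g_\lambda*\psi\rangle\ge e^{-1/2}\big(\|\psi\|^2-R^2\lambda^{2s}\big).$$

From here on, constants may depend on $\alpha,\beta,s,q,M,R$. The location of each atom of $\zeta$ has density at most $M$. Hence, in any hybrid,
$$\mathbb E\big[\mathbb E(h\mid\zeta)^2\big]\lesssim\|g_\lambda*\psi\|^2\le\|\psi\|^2,\qquad\mathbb Eh^2\lesssim\|g_\lambda\|^2\lesssim\lambda^{-q}.$$
Two terms of the U-statistic are uncorrelated if they share no observation. A fraction $O(1/n)$ of the pairs share exactly one, and their covariance is controlled by the first bound. A fraction $O(1/n^2)$ share more, and their covariance is controlled by the second. Therefore
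$$\sigma\lesssim\|\psi\|/\sqrt n+\lambda^{-q/2}/n .$$

Put $t=\log(2K/\alpha)\asymp\log\log n$. By Theorem 3 and (1), it suffices that some bandwidth in the grid satisfies
$$\|\psi\|^2\gtrsim\lambda^{2s}+\frac tn+\frac{\sqrt t}{n\lambda^{q/2}}.$$
For large $n$, the grid contains a bandwidth $\lambda\asymp(\sqrt t/n)^{2/(4s+q)}$. At this bandwidth the term $t/n$ is of smaller order, and the other two terms are of order $(\sqrt t/n)^{4s/(4s+q)}$. ∎
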